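\documentclass[a4paper,10pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amsfonts,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\eps{\epsilon}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\begin{document}

\title{Stable waves in unidirectional chains of smooth neural oscillators with log-concave response slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semi-infinite feed-forward chains of type-I phase oscillators driven at one end by a periodic signal. Fernandez and Mintchev proved existence, global stability and robustness of traveling waves when the phase response curve and the stimulus are square functions, and left the smooth case open. We treat smooth one-humped stimuli with strictly monotone flanks, and smooth one-humped response curves whose slope has strictly log-concave modulus on each flank, such as $1-\cos$. For every coupling intensity, there are waves of all wave numbers and a continuum of globally stable waves. Robust stable waves exist for an interval of periods if the stimulus decays within a refractory period, if the coupling is weak, or if the stimulus is a brief enough pulse around a zero of the response curve. Finally, we consider a class of models whose pulses have a fixed shape, which contains the square model when the stimulus is at least as wide as the response curve. There, a forcing of arbitrary period typically produces a wave far downstream, locally in space and time, unless the second oscillator has one of two extreme mean frequencies.
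\end{abstract}

\section{Introduction}
A layered neural network can convert an input with no particular structure into a regular train of activity that moves from each layer to the next. A minimal model of this effect is the chain of phase oscillators
\begin{equation}
\frac{d\theta_s}{dt}=1+\eps\Delta(\theta_s)\delta(\theta_{s-1}),\quad s\in\N=\{1,2,\cdots\},
\label{CHAIN}
\end{equation}
in which
\begin{itemize}
\item[$\bullet$] $\eps>0$ is the coupling intensity,
\item[$\bullet$] the phase response curve (PRC) $\Delta$ and the stimulus $\delta$ are non-negative one-humped functions on $\T=\R/\Z$,
\item[$\bullet$] the root is prescribed: $\theta_0=g$, where $g$ is increasing and $g(t+\tau)=g(t)+1$.
\end{itemize}
A standard choice is $\Delta(y)=\frac{1}{2\pi}(1-\cos 2\pi y)$, with a narrow bump around 0 for $\delta$ \cite{LSY}.

Mintchev and Young \cite{MY} observed numerically that smooth chains of this kind approach a traveling wave (TW) $\theta_s(t)=f(t+\alpha s)$ at large $t$ and $s$, even under the uniform forcing $g(t)=t/\tau$. Since \eqref{CHAIN} does not preserve order, the usual theory of lattice waves, as in \cite{MP}, does not account for this. Lanford and Mintchev \cite{LM} proved stability in the whole chain under numerically supported assumptions, namely that a wave exists and attracts the first oscillator. Periodic waves have also been constructed in related systems, such as continua of theta neurons \cite{K} and kicked chains of excitable cells \cite{AM}.

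The only unconditional result on wave generation in \eqref{CHAIN} that we know of is due to Fernandez and Mintchev \cite{FM}. It concerns the {\bf square model}, in which $\delta$ and $\Delta$ are the indicator functions of $[0,a_0]$ and $[0,a_1]$, with $a_0,a_1\in(0,1)$. For all parameters, they found an interval of periods with globally stable waves. These waves are also produced by every nearby forcing of the same period and, for small $\eps$ and a subinterval of periods, by the uniform forcing. Their proofs use the explicit solution of the dynamics, and they raised the problem of the extension to smooth functions.

We give this extension for smooth PRCs such that $\log|\Delta'|$ is strictly concave on each side of the hump, and smooth stimuli with strictly monotone flanks. Globally stable waves then exist for every $\eps$, with no condition on the width or position of the stimulus. Generation by other signals is proved, for suitable periods, in three situations: PRCs with a long enough refractory period (every $\eps$), weak coupling, and brief pulses. The first covers smoothed versions of the square model for all $\eps,a_0,a_1$, and the third covers the standard choice above with explicit parameters. We also go beyond \cite{FM} in the square model itself. When $a_1\leq a_0$, the forcing need not resemble a wave or have its period: outside two borderline cases, the chain typically converges to a wave in a local sense.

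The key fact is that a forced oscillator has exactly two locked orbits throughout the interior of its $1:1$ locking range, whatever the intensity of the forcing. For a sinusoidal PRC this is classical, because the stroboscopic map is then a M\"obius transformation. In the limit $\eps\to 0$, it becomes a statement about convolutions of one-humped functions. Our condition on $\Delta$ is a strict form of Loewner's condition, which Ruscheweyh and Salinas \cite{RS} showed to essentially characterize the convolution kernels that preserve one-humped periodic functions. Two exact identities allow us to use it at finite $\eps$.

Section \ref{S-DEF} sets up the notation and states the results. Waves are constructed in section \ref{S-EXIST}, and stable ones in section \ref{S-STAB}. Section \ref{S-GENER} proves generation by showing that the map from the input of an oscillator to its output is a contraction. Forcing of arbitrary period is treated in section \ref{S-ANY}, and section \ref{S-CONCL} discusses the hypotheses.

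\section{Definitions, basic properties, and main results}\label{S-DEF}
Phases are lifted to $\R$, and $|\cdot|_\T$ is the distance to $\Z$. The uniform norm is denoted by $\|\cdot\|$. We put
\[
V(y,x)=1+\eps\Delta(y)\delta(x)\quad\text{and}\quad M=\max V.
\]
A continuous non-constant function $\varphi$ on $\T$ is {\bf one-humped} if it is non-decreasing on some arc and non-increasing on the complementary arc. Its rising and falling {\bf flanks} are the two components of $\{\min\varphi<\varphi<\max\varphi\}$. Plateaus at the extreme values are allowed. Except in the square model, we assume the following.
\begin{itemize}
\item[(H1)] $\delta\geq 0$ is $C^1$, one-humped, and strictly monotone on its flanks.
\item[(H2)] $\Delta\geq 0$ is $C^2$ and one-humped. On each flank, $\Delta'\neq 0$ and $\log|\Delta'|$ is strictly concave.
\end{itemize}
Condition (H2) holds for $\sin^{2m}\pi y$ with $m\in\N$. It holds for $y^m(a-y)^n$ on $[0,a]\subset[0,1]$, extended by 0, with $m,n\geq 3$. Both conditions hold in the {\bf smoothed square model}, obtained by convolving the two square functions with the standard mollifier supported in $[-\nu,\nu]$, for small $\nu$.

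A {\bf signal} of period $\tau$ is a $C^1$ function $g$ on $\R$ with $g'>0$ and $g(t+\tau)=g(t)+1$. The solution of \eqref{CHAIN} with forcing $g$ and initial phases $\theta_s(0)=\vartheta_s$ is written $\{\theta_s^{(g)}\}_{s\in\N}$. The signal is {\bf entraining} if $\theta_1^{(g)}(\tau)-\vartheta_1-1$ takes both signs as $\vartheta_1$ varies. This means that the first oscillator locks to $g$, and still does after small perturbations.

\subsection{Basic properties}
{\bf The input phase as a variable.} The {\bf pace} of a signal $g$ is $u=(g^{-1})'$. It is a positive element of $C(\T)$ with $\int_0^1u=\tau$, and it determines $g$ up to a time translation. The trajectories of an oscillator forced by $g$ are the functions $h\circ g$, where
\begin{equation}
h'(x)=u(x)V(h(x),x).
\label{H}
\end{equation}
The {\bf stroboscopic map} is $F_u(z)=h(1)-1$, where $h(0)=z$. Its fixed points correspond to the {\bf locked} solutions, for which $h(x+1)=h(x)+1$. Since $h(\cdot+1)-1$ also solves \eqref{H}, the sign of $h(x+1)-h(x)-1$ does not depend on $x$. Thus $g$ is entraining iff $F_u-\text{id}$ takes both signs. The paces with this property form an open set $\cE\subset C(\T)$.

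If $h$ is locked, then $h\circ g$ is a signal of period $\tau$. Its pace is $y\mapsto 1/V(y,h^{-1}(y))$, which lies in the closed convex set
\[
K=\{u\in C(\T):1/M\leq u\leq 1\}.
\]

\noindent
{\bf Variational identities.} Along a solution of \eqref{H}, write $V$ for $V(h(x),x)$ and put
\[
w=\frac{\partial_zh}{V}>0,\qquad \mu=\frac{\delta'w}{V}.
\]
We have $(\partial_zh)'=\eps u\delta\Delta'(h)\partial_zh$ and $V'=\eps u\delta\Delta'(h)V+\eps\Delta(h)\delta'$. Therefore
\begin{equation}
w'=-\eps\Delta(h)\mu\quad\text{and}\quad(\delta w)'=V\mu-\eps\Delta(h)\delta\mu=\mu.
\label{IDENT}
\end{equation}
For a locked solution, $V$ is periodic, so $F_u'(z)=w(1)/w(0)$. This {\bf multiplier} is given by
\begin{equation}
\log F_u'(z)=\eps\int_0^1u\delta\Delta'(h)\,dx=-\eps\int_0^1\frac{\Delta(h)\delta'}{V}\,dx.
\label{MULT}
\end{equation}

\subsection{Main results}
A {\bf TW} is a pair $(f,\alpha)$, with $f$ a signal and $\alpha\in\R$, such that $f'(t)=V(f(t),f(t-\alpha))$. Equivalently, $\theta_s(t)=f(t+\alpha s)$ solves \eqref{CHAIN}. If $f$ has period $\tau$, the wave number is $\alpha/\tau$ (mod 1).
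\begin{Thm}
Assume {\rm (H1)} and {\rm (H2)}. For every $\eps>0$, there is a TW of every wave number.
\label{T-EXIST}
\end{Thm}

A statement holds for {\bf typical} initial conditions if it holds whenever each $\vartheta_s$ avoids one point of $\T$, determined by the forcing and by $\vartheta_1,\cdots,\vartheta_{s-1}$. A TW is {\bf globally stable} if, for typical initial conditions,
\[
\lim_{t\to+\infty}|\theta_s^{(f)}(t)-f(t+\alpha s)|_\T=0,\ \forall s\in\N.
\]
This is the property proved in \cite{FM} for the square model.
\begin{Thm}
Assume {\rm (H1)} and {\rm (H2)}. For every $\eps>0$, there is a family of globally stable TW indexed by $(0,1)$, no two of which are time translates of each other. Moreover, any TW is globally stable if it is linearly stable at the first site, that is, if
\[
\int_0^\tau\Delta'(f(t+\alpha))\delta(f(t))\,dt<0.
\]
\label{T-STAB}
\end{Thm}

We turn to changes in the forcing. A signal $g$ {\bf generates} the TW $(f,\alpha)$ if there are $\beta\in\R$, $C>0$ and $\kappa\in(0,1)$ such that, for typical initial conditions,
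\[
\limsup_{t\to+\infty}|\theta_s^{(g)}(t)-f(t+\alpha s+\beta)|_\T\leq C\kappa^s,\ \forall s\in\N.
\]
The constant $\beta$ selects a time translate of the wave. A TW is {\bf robust} if it is generated by every signal of the same period in a $C^1$-neighborhood of $f$. It is {\bf universal} if it is globally stable, $f$ is entraining, and every entraining signal of the same period generates it. Universal waves are robust, because $\cE$ is open.

The first generation result is for PRCs with a refractory period.
\begin{Thm}
Assume {\rm (H1)} and {\rm (H2)}, and that the zero set of $\Delta$ is an arc of length $r>0$. Let $\eps>0$ be arbitrary.

{\rm (i)} If the falling flank of $\delta$ has length at most $r$, then there is a globally stable and robust TW of period $\tau$ for every $\tau$ in some non-empty open interval.

{\rm (ii)} If the support of $\delta$ has length at most $r$, then there is $\tau_0<1$ such that, for every $\tau\in(\tau_0,1)$, there is a universal TW of period $\tau$, and the uniform signal $t/\tau$ generates it.
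\label{T-REFR}
\end{Thm}
In the smoothed square model, the falling flank has length $2\nu$ and $r=1-a_1-2\nu$. Hence (i) applies for all $\eps,a_0,a_1$ once $\nu$ is small, independently of $\eps$.

The next statement needs no refractory period. It uses the function
\[
H(z)=\int_0^1\Delta(z+x)\delta(x)\,dx
\]
and, given a point $m$ where $\Delta$ is maximal, the functions
\[
\overline\Delta(y)=\max_{|x|\leq y}\Delta(x),\qquad\underline\Delta(y)=\min_{|x-m|\leq y}\Delta(x).
\]
\begin{Thm}
Assume {\rm (H1)} and {\rm (H2)}.

{\rm (i)} (Weak coupling.) The function $H$ is not constant. Let $J\subset H(\T)$ be a compact set of regular values of $H$. If $\eps$ is small enough, then for every $c\in J$ there is a universal TW of period $\tau=1-\eps c$, and $t/\tau$ generates it.

{\rm (ii)} (Brief pulses.) Suppose that $\Delta$ vanishes at $0$ and nowhere else, that $\delta$ is supported in $[-b,b]$ with $b<\frac12$, and that $\int_\T\delta=1$. If $\tau\in(0,1)$ satisfies
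\begin{equation}
\frac2\tau\int_0^{(1-\tau)/2}\frac{dy}{\underline\Delta(b+y)}<\eps<\int_0^{1-\tau}\frac{dy}{\overline\Delta(3b+y)},
\label{BRIEF}
\end{equation}
then there is a globally stable and robust TW of period $\tau$, and $t/\tau$ generates it.
\label{T-WEAK}
\end{Thm}
By Sard's theorem, $J$ can be a finite union of intervals that covers all but an arbitrarily small part of $H(\T)$. In (ii), the right integral diverges as $b\to 0$. So, for every $\eps$, condition \eqref{BRIEF} holds on an interval of periods when $b$ is small.

For example, take $\Delta(y)=\frac{1}{2\pi}(1-\cos2\pi y)$ and $b=\frac1{20}$ as in \cite{LSY}, and $\eps=1$. Then (ii) applies to every $\tau\in[0.8,0.88]$. Indeed, the left side of \eqref{BRIEF} is at most $2.5(\tan0.15\pi-\tan0.05\pi)<0.88$, and the right side is at least $\cot0.15\pi-\cot0.27\pi>1.08$.

Our last result drops the requirement that the forcing be entraining. It concerns three classes of models, in which an oscillator cannot be perturbed while its output varies.
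\begin{itemize}
\item[(D1)] The square model with $a_1\leq a_0$.
\item[(D2)] (H1) and (H2) hold, $\Delta$ is supported in $[0,a_1]$, and $\delta=\max\delta$ on $[0,a_1]$.
\item[(D3)] (H1) and (H2) hold, $\Delta$ is supported in $[0,a_1]$, and $\delta$ is supported in a subinterval of $[a_1,1]$ of length at most $1-2a_1$.
\end{itemize}
\begin{Thm}
Assume {\rm (D1)}, {\rm (D2)} or {\rm (D3)}, and let $\eps>0$. There are numbers $\tau_-<\tau_+$ and, for each $\tau\in(\tau_-,\tau_+)$, a TW $(f_\tau,\alpha_\tau)$ of period $\tau$, with the following properties.\footnote{In the square model, $f_\tau$ is piecewise affine. Existence, uniqueness and continuous dependence of solutions in that model are discussed in \cite[section 2.1]{FM}.}

{\rm (i)} For every signal $g$, of any period, and all $\vartheta_1,\vartheta_2$, the limit $\tau_*=\lim_{t\to+\infty}t/\theta_2^{(g)}(t)$ exists and lies in $[\tau_-,\tau_+]$.

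{\rm (ii)} If $\tau_*\neq\tau_\pm$, then for typical $\vartheta_3,\vartheta_4,\cdots$ and every $L\in\N$,
\[
\lim_{s\to+\infty}\limsup_{t\to+\infty}\ \inf_{\beta\in\R}\ \max_{0\leq j\leq L,\ |t'|\leq L}\big|\theta_{s+j}^{(g)}(t+t')-f_{\tau_*}(t'+\alpha_{\tau_*}j+\beta)\big|_\T=0.
\]

{\rm (iii)} In the square model with $a_1\leq a_0\leq 1-a_1$, we have $\tau_*\neq\tau_\pm$ whenever the period of $g$ is a rational multiple of neither $\tau_-$ nor $\tau_+$.
\label{T-ANY}
\end{Thm}
Thus, for the parameters in (iii), every signal whose period avoids a fixed countable set typically produces a wave, in the local sense of (ii).

\section{Existence of traveling wave solutions}\label{S-EXIST}
We seek the pace of the wave and leave its period free. It will be useful to let the time shift depend on the pace.
\begin{Lem}
For every continuous map $\alpha:K\to\R$, there are $u\in K$ and a signal $f$ of pace $u$ such that $(f,\alpha(u))$ is a TW.
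\label{L-SCHAUDER}
\end{Lem}
{\sl Proof.} For $u\in K$, let $S(y)=\int_0^yu$ and $k(y)=S^{-1}(S(y)-\alpha(u))$. The function $k$ is $M$-Lipschitz, satisfies $k(y+1)=k(y)+1$, and depends continuously on $u$. Hence $u\mapsto 1/V(\cdot,k(\cdot))$ maps $K$ continuously into an equicontinuous subset of $K$. By Schauder's theorem, it has a fixed point $u$. Then $f=S^{-1}$ satisfies $f'(t)=1/u(f(t))=V(f(t),f(t-\alpha(u)))$. \hfill $\Box$

\medskip
The choice $\alpha(u)=\rho\int_0^1u$ gives a TW of wave number $\rho$, and proves Theorem \ref{T-EXIST}.

\section{Stability analysis}\label{S-STAB}
We first count the locked solutions of a single oscillator. We then pass the information down the chain, and finally construct waves that lie on the attracting branch.

\subsection{Fixed points of the stroboscopic map}
Fix a pace $u$ and let $\Phi(z,\lambda)=F_{\lambda u}(z)$ for $\lambda>0$. This function is $C^2$, and the variational equation gives $\partial_\lambda\Phi>0$. Also $\lambda\tau\leq\Phi(z,\lambda)+1-z\leq M\lambda\tau$. So there is a unique $\lambda_u(z)\in[\frac1{M\tau},\frac1\tau]$ such that
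\[
\Phi(z,\lambda_u(z))=z.
\]
The function $\lambda_u$ is $C^2$ and 1-periodic. In the uniform norm, it depends continuously on $u$ and on $\delta$. The sign of $F_u(z)-z$ is that of $1-\lambda_u(z)$. By differentiation,
\begin{equation}
\partial_\lambda\Phi\cdot\lambda_u'=1-\partial_z\Phi,\quad\text{and}\quad\partial_\lambda\Phi\cdot\lambda_u''=-\partial_z^2\Phi\ \ \text{where}\ \lambda_u'=0.
\label{IMPLICIT}
\end{equation}
\begin{Pro}
For every $\eps>0$ and every pace $u$, the function $\lambda_u$ is one-humped and $\lambda_u'\neq0$ on its flanks. Consequently $F_u\neq\text{\rm id}$, and if $u\in\cE$, then $F_u$ has exactly two fixed points in $\T$, with multipliers respectively smaller and larger than $1$.
\label{P-TWO}
\end{Pro}
For the proof, translate the phases so that $\delta$ is non-decreasing on $[0,\bar x]$ and non-increasing on $[\bar x,1]$. Let $h_z$ be the locked solution for the pace $\lambda_u(z)u$ with $h_z(0)=z$, and put
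\[
d(z)=\Delta(h_z(\bar x))-\Delta(z).
\]
We say that $z$ is {\em active} if $\delta'\Delta'(h_z)$ does not vanish identically. The first lemma shows that $d$ decides the nature of the active critical points.
\begin{Lem}
If $z$ is active and $\lambda_u'(z)=0$, then $d(z)\lambda_u''(z)>0$.
\label{L-SIGN}
\end{Lem}
{\sl Proof.} After rescaling $u$, we may assume that $\lambda_u(z)=1$. Write $h=h_z$. By \eqref{IMPLICIT} we have $F_u'(z)=1$, so $w(1)=w(0)$. Integrating \eqref{IDENT} gives
\begin{equation}
\int_0^1\mu\,dx=\int_0^1\Delta(h)\mu\,dx=0.
\label{MOMENTS}
\end{equation}
The first equality in \eqref{MULT} holds for all solutions, locked or not. We differentiate it in $z$, use $u\,\partial_zh=wh'$, and integrate by parts:
\[
F_u''(z)=\eps\int_0^1u\delta\Delta''(h)\partial_zh\,dx=\eps\int_0^1\delta w\,(\Delta'(h))'\,dx=-\eps\int_0^1\Delta'(h)\mu\,dx.
\]
Hence $\lambda_u''(z)$ has the sign of $\int_0^1\Delta'(h)\mu$.

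Consider the closed curve $\Gamma=(\Delta,\Delta')$ in the $(X,Y)$-plane. On a flank, its slope is $\Delta''/\Delta'$, which by (H2) decreases strictly with the phase. The rising flank therefore traces the graph of a positive strictly concave function, and the falling flank that of a negative strictly convex function. So $\Gamma$ goes once, clockwise, around a strictly convex region. It can pause only at $(\min\Delta,0)$ and $(\max\Delta,0)$.

Take the line through $\Gamma(h(0))$ and $\Gamma(h(\bar x))$. If these points coincide, they are at a pause, and we take the vertical line. In both cases the line meets the curve nowhere else. It is the zero set of an affine function $\mathcal L(X,Y)=c_0+c_1X+c_2Y$ such that $\mathcal L\circ\Gamma\circ h$ is non-negative on $[0,\bar x]$ and non-positive on $[\bar x,1]$. A clockwise arc lies above its chord when it ends to the right of its starting point, and below when it ends to the left. Hence $c_2$ has the sign of $d(z)$, and $c_2=0$ when $d(z)=0$.

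Since $\mu$ has the sign of $\delta'$, the product $(\mathcal L\circ\Gamma\circ h)\mu$ is non-negative. As $z$ is active, there is an interval on which $\mu\neq 0$ and $\Gamma\circ h$ is injective, so the product is not identically zero. By \eqref{MOMENTS},
\[
0<\int_0^1(\mathcal L\circ\Gamma\circ h)\mu\,dx=c_2\int_0^1\Delta'(h)\mu\,dx,
\]
which proves the lemma. \hfill $\Box$

\begin{Lem}
There are no four cyclically ordered points of $\T$ at which $d$ is alternately positive and negative.
\label{L-CHANGES}
\end{Lem}
{\sl Proof.} For $z\neq z'$, the graphs of $h_z$ and $h_{z'}$ are disjoint. If $\lambda_u(z)=\lambda_u(z')$, this follows from uniqueness of solutions. Otherwise, the derivative of the periodic function $h_z-h_{z'}$ has the same strict sign at all its zeros, so there can be no zero. Thus $\chi(z)=h_z(\bar x)$ is increasing, and $z<\chi(z)<z+1$.

Let $\Delta$ be non-decreasing on $[y_1,y_2]$ and non-increasing on $[y_2,y_1+1]$. Suppose that $y_1\leq z<z'\leq y_2$ and $d(z)<0$. Then
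\[
y_2<\chi(z)<\chi(z')<z'+1\leq y_2+1.
\]
On $[y_2,y_2+1]$, the function $\Delta$ first falls and then rises. Hence
\[
\Delta(\chi(z'))\leq\max\{\Delta(\chi(z)),\Delta(z'+1)\}=\Delta(z'),
\]
that is, $d(z')\leq0$. The same argument for $-\Delta$ shows that, on $[y_2,y_1+1]$, a positive value of $d$ is never followed by a negative one. On $[y_1,y_1+1]$, the signs of $d$ can therefore only occur in the order $+,-,+$. \hfill $\Box$

\begin{Lem}
A critical point of $\lambda_u$ that is not active is a global extremum.
\label{L-INACTIVE}
\end{Lem}
{\sl Proof.} Again let $\lambda_u(z)=1$ and $h=h_z$. The stimulus has a constant value $c_+$ while $h$ crosses the rising flank of $\Delta$, and a constant value $c_-$ while it crosses the falling flank. Substituting $u=h'/V$ in \eqref{MULT}, we get
\[
0=\log F_u'(z)=R(c_+)-R(c_-),\quad\text{where}\ R(c)=\log\frac{1+\eps c\max\Delta}{1+\eps c\min\Delta}.
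\]
The function $R$ is strictly increasing, so $c_+=c_-=:c$. By (H1), $c$ is an extreme value of $\delta$. Thus $\delta-c$ has constant sign and $\{\delta\neq c\}$ is an arc. The image of this arc under $h$ avoids the flanks of $\Delta$, so $\Delta(h)$ is constantly equal on it to $\min\Delta$ or to $\max\Delta$.

Put
\begin{equation}
\Psi(y)=\int_0^y\frac{dy'}{1+\eps c\Delta(y')}.
\label{PSI}
\end{equation}
Every solution $\tilde h$ of \eqref{H} satisfies
\[
(\Psi\circ\tilde h)'=u\,\frac{1+\eps\delta\Delta(\tilde h)}{1+\eps c\Delta(\tilde h)}.
\]
The right side does not depend on $\Delta(\tilde h)$ where $\delta=c$. Elsewhere it is monotone in $\Delta(\tilde h)$, in a direction independent of $x$. So $h$ either minimizes it at every $x$, or maximizes it at every $x$. Since $\Psi(y+1)-\Psi(y)$ is constant, integration gives $F_u\geq\text{id}$ or $F_u\leq\text{id}$. This means that $\lambda_u\leq1$ or $\lambda_u\geq1$ everywhere. \hfill $\Box$

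\medskip\noindent
{\sl Proof of Proposition \ref{P-TWO}.} Suppose first that $\delta$ has no plateau, so that every $z$ is active. By Lemma \ref{L-SIGN}, the critical points of $\lambda_u$ are non-degenerate. They are then finitely many, maxima and minima alternate, and so do the signs of $d$ at these points. By Lemma \ref{L-CHANGES}, there are exactly two.

In general, add to $\delta$ a small multiple of a non-negative $C^1$ function that increases strictly on $[0,\bar x]$ and decreases strictly on $[\bar x,1]$. Letting the multiple tend to 0, along a sequence for which the two critical points converge, shows that $\lambda_u$ is monotone on two complementary arcs.

If $\lambda_u$ were constant, the graphs of the $h_z$ would fill the plane. One of them would pass through a point $(x,y)$ with $\delta'(x)\Delta'(y)\neq0$, contradicting Lemma \ref{L-SIGN}. So $\lambda_u$ is one-humped. A critical point on a flank would be active by Lemma \ref{L-INACTIVE}, and hence a strict local extremum by Lemma \ref{L-SIGN}. This is impossible.

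Finally, $u\in\cE$ iff $\min\lambda_u<1<\max\lambda_u$. The equation $\lambda_u(z)=1$ then has one solution on each flank, and \eqref{IMPLICIT} gives the claim on the multipliers. \hfill $\Box$

\subsection{Propagation down the chain}
For $u\in\cE$, let $h_u$ be the attracting locked solution, defined up to an additive integer, and let $k_u=h_u^{-1}$. The {\bf transfer map}
\[
\cT u(y)=\frac1{V(y,k_u(y))}
\]
sends the pace of an input to the pace of the stable output. (An iterative construction of wave shapes was carried out numerically in \cite{LM}.) We have
\[
\cT u\in K\quad\text{and}\quad\int_0^1\cT u=\int_0^1u.
\]
Solutions of \eqref{H} are jointly $C^1$ in $(x,z,u)$. As the fixed point is hyperbolic, the implicit function theorem shows that $h_u(x)$, and then $k_u(y)$, are locally $C^1$ functions of both their arguments. Hence $\cT:\cE\to C(\T)$ is a $C^1$ map. Also $k_u'\leq1/\min u$, so the Lipschitz constant of $\cT u$ is bounded in terms of $\min u$.

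The input of a downstream oscillator is only asymptotically periodic. The next lemma handles this by the method of \cite{LM} and \cite{FM}.
\begin{Lem}
Let $g$ be a signal with pace $u\in\cE$, and let $\tilde g$ be continuous with $|\tilde g(t)-g(t)|_\T\to0$ as $t\to+\infty$. For all initial phases in $\T$ but one, the solution of $\dot\theta=V(\theta,\tilde g)$ satisfies $|\theta(t)-h_u(g(t))|_\T\to0$.
\label{L-ASYMP}
\end{Lem}
{\sl Proof.} Let $F_n$ be the circle diffeomorphism $\theta(n\tau)\mapsto\theta((n+1)\tau)$, and $F$ its analogue for the input $g$. Then $F_n\to F$ in $C^1$, and $F$ is $C^1$-conjugate to $F_u$. Choose a closed arc $I$ around the repelling fixed point of $F$, on which $F'>1$. For $n$ beyond some $n_0$, the maps $F_n^{-1}$ send $I$ into itself and contract it uniformly. So exactly one orbit stays in $I$ for all $n\geq n_0$, and every other orbit eventually stays in $\T\setminus I$.

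On $\T\setminus I$, the iterates $F^j$ converge uniformly to the attracting fixed point. For fixed $j$, we have $F_{n+j-1}\circ\cdots\circ F_n\to F^j$ uniformly as $n\to+\infty$. Hence these orbits converge to the attracting point. Continuous dependence gives the convergence at intermediate times. \hfill $\Box$

\medskip
Induction on $s$ now gives the following statement.
\begin{Cor}
Let $g_0=g$ have pace $u$, and suppose that $u_s=\cT^su\in\cE$ for all $s\geq0$. Put $g_{s+1}=h_{u_s}\circ g_s$. For typical initial conditions, $|\theta_s^{(g)}(t)-g_s(t)|_\T\to0$ for every $s$.
\label{C-CHAIN}
\end{Cor}

\subsection{Global stability of TW: proof of Theorem \ref{T-STAB}}
Suppose that $u\in\cE$ and $\cT u=u$, and let $f$ have pace $u$. The signal $h_u\circ f$ has the same pace, so it equals $f(\cdot+\alpha)$ for some $\alpha$. By Corollary \ref{C-CHAIN}, {\em every fixed point of $\cT$ defines a globally stable TW.}

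Let $(f,\alpha)$ be a TW of pace $u$ that satisfies the inequality in the theorem. By \eqref{MULT}, the locked solution $h=f(f^{-1}(\cdot)+\alpha)$ has multiplier less than 1. Hence $u\in\cE$, $h=h_u$ and $\cT u=u$. This proves the second assertion.

To produce fixed points, we rescale the period of each input so that it becomes entraining. Given $\rho\in(0,1)$, put
\[
c_\rho(u)=(1-\rho)\min\lambda_u+\rho\max\lambda_u,\quad u\in K.
\]
Since $\lambda_{cu}=\lambda_u/c$ and $\lambda_u$ is not constant, we have $c_\rho(u)u\in\cE$. Moreover $c_\rho(u)u\geq M^{-2}$. Therefore $u\mapsto\cT(c_\rho(u)u)$ maps $K$ continuously into an equicontinuous subset of $K$, and it has a fixed point $u$ by Schauder's theorem.

Because $\cT$ preserves integrals, we must have $c_\rho(u)=1$. So $u$ is a fixed point of $\cT$ itself. The equation $c_\rho(u)=1$ determines $\rho$ from $u$, so different values of $\rho$ give different paces. \hfill $\Box$

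\section{Generation of TW: proofs of Theorems \ref{T-REFR} and \ref{T-WEAK}}\label{S-GENER}
\subsection{Contraction of the transfer map}
Generation reduces to the convergence of the iterates of $\cT$.
\begin{Lem}
In the setting of Corollary \ref{C-CHAIN}, suppose that $\|u_s-u_*\|\to0$ exponentially fast, where $u_*\in\cE$ is a fixed point of $\cT$. Then $g$ generates the TW $(f,\alpha)$ defined by $u_*$.
\label{L-GEN}
\end{Lem}
{\sl Proof.} Take $f(0)=0$, and write $g_s(t)=\tilde g_s(t+\beta_s)$ with $\tilde g_s(0)=0$. All these signals have the same period, so $\tilde g_s\to f$ uniformly on $\R$, exponentially fast. With a suitable choice of the additive integers, $h_{u_s}(0)\to h_{u_*}(0)$ exponentially fast. The same then holds for
\[
\beta_{s+1}-\beta_s=\int_0^{h_{u_s}(0)}u_{s+1}\ \longrightarrow\ \int_0^{h_{u_*}(0)}u_*=\alpha.
\]
So $\beta_s-\alpha s$ converges exponentially fast to some $\beta$, and Corollary \ref{C-CHAIN} concludes. \hfill $\Box$

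\medskip
Let $C_0\subset C(\T)$ be the subspace of functions with zero mean. For $v\in C_0$, let $|v|_*\leq\|v\|$ be the oscillation (maximum minus minimum) of a primitive of $v$. For $u\in\cE$ and $k=k_u$, put
\[
p(y)=\frac{\eps\Delta(y)\delta'(k(y))}{u(k(y))V(y,k(y))^2},\quad\Lambda=\int_0^1p,\quad A=\int_0^1|p|,\quad B=1+\frac{Ae^A}{1-e^{-\Lambda}}.
\]
The substitution $y=h_u(x)$ and \eqref{MULT} show that $e^{-\Lambda}$ is the multiplier of $h_u$, so $\Lambda>0$. Define
\[
q(u)=1-\frac\Lambda{e^\Lambda-1}\ \ \text{if}\ p\geq0,\qquad q(u)=AB\ \ \text{otherwise}.
\]
\begin{Lem}
For $u\in\cE$ and $v\in C_0$, we have $D\cT(u)v\in C_0$ and
\[
\|D\cT(u)v\|\leq B\|p\|\,|v|_*,\qquad|D\cT(u)v|_*\leq q(u)|v|_*.
\]
\label{L-DERIV}
\end{Lem}
{\sl Proof.} Let $S$ and $\eta$ be the primitives of $u$ and $v$ that vanish at 0. Then $(S+\sigma\eta)\circ k_{u+\sigma v}$ is a primitive of $\cT(u+\sigma v)$. Its derivative in $\sigma$ at $\sigma=0$ is the periodic function $\xi=\eta\circ k+(u\circ k)\partial_\sigma k$. Differentiating the definition of $\cT$ gives
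\[
D\cT(u)v=\xi'=p\cdot(\eta\circ k-\xi).
\]
The only periodic solution of this equation is
\[
\xi(y)=\frac1{1-e^{-\Lambda}}\int_{y-1}^ye^{-\int_{y'}^yp}\,p(y')\,\eta(k(y'))\,dy'.
\]
As $\|\eta\|\leq|v|_*$, we get $|\xi'|\leq B|p|\,|v|_*$. This gives the first bound and, by integration, the second one with the constant $AB$.

When $p\geq0$, we use Doeblin's argument. The kernel above is a probability density, bounded below by $p(y')/(e^\Lambda-1)$. This part of the kernel has mass $\Lambda/(e^\Lambda-1)$, and its contribution to $\xi(y)$ does not depend on $y$. The rest is non-negative and has mass $q(u)$. So the oscillation of $\xi$ is at most $q(u)$ times that of $\eta$. \hfill $\Box$

\medskip
The condition $p\geq0$ says that the oscillator is refractory whenever its stimulus decreases. In that case, delaying the input can only delay the output, to first order. This is a form of monotonicity, although the chain does not preserve order.

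Let $K_\tau=\{u\in K:\int_0^1u=\tau\}$.
\begin{Pro}
{\rm (i)} If $u_*\in\cE$ is a fixed point of $\cT$ and $q(u_*)<1$, then there is a globally stable and robust TW of period $\tau$ for every $\tau$ near $\int_0^1u_*$.

{\rm (ii)} Let $\tau\in[1/M,1]$. If $K_\tau\subset\cE$, $\sup_{K_\tau}q<1$ and $\sup_{K_\tau}B<\infty$, then there is a universal TW of period $\tau$, and $t/\tau$ generates it.
\label{P-CRIT}
\end{Pro}
{\sl Proof.} For $\zeta>0$, the norm $\|v\|_\zeta=|v|_*+\zeta\|v\|$ is equivalent to $\|\cdot\|$ on $C_0$. By Lemma \ref{L-DERIV}, the corresponding operator norm of $D\cT(u)|_{C_0}$ is at most $q(u)+\zeta B\|p\|$. Note that $\|p\|\leq\eps M\|\Delta\|\|\delta'\|$ when $u\in K$.

(i) Choose $\zeta$ so that this operator norm is less than 1 at $u_*$. Let $\bar u_\tau=u_*+\tau-\int_0^1u_*$. By continuity of $D\cT$, there are $\kappa<1$ and $R>0$ such that, for $\tau$ near $\int_0^1u_*$, the ball $\{\bar u_\tau+v:v\in C_0,\ \|v\|_\zeta\leq R\}$ lies in $\cE$ and $\cT$ is $\kappa$-Lipschitz on it. For $\tau$ closer still, $\cT$ moves the center by less than $(1-\kappa)R$. Then $\cT$ contracts the ball into itself and has a fixed point in its interior. Signals of equal period that are $C^1$-close have uniformly close paces. Lemma \ref{L-GEN} therefore shows that the associated TW is robust.

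(ii) For small $\zeta$, the map $\cT$ is a contraction of the closed convex set $K_\tau$ into itself. This set contains the constant $\tau$, which is the pace of $t/\tau$. It also contains $\cT u$ for every $u\in\cE$ of integral $\tau$. We conclude with Lemma \ref{L-GEN}. \hfill $\Box$

\subsection{Refractory oscillators: proof of Theorem \ref{T-REFR}}
Translate the phases so that the flanks of $\delta$ are $(0,b_1)$ and $(b_2,b_3)$, with $0<b_1\leq b_2<b_3\leq1$. Let $Z=[y_0,y_0+r]$ be the zero set of $\Delta$.

(i) We choose the time shift so that the receiver misses the fall of the stimulus but feels part of its rise. For $u\in K$ with primitive $S$, put $x_*=1+b_1/2$ and
\[
D=S(x_*)-S(b_2),\quad\sigma=\max\{0,r-D\},\quad\alpha(u)=S(y_0)+\sigma-S(b_2).
\]
Lemma \ref{L-SCHAUDER} gives a TW with pace $u$ and shift $\alpha(u)$. We have $u=1$ on $Z$, so its period satisfies $\tau>r$. Its locked solution $h$ is given by
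\[
S(h(x))-S(y_0)=\sigma+S(x)-S(b_2),
\]
and $h(x)\in Z$ iff this quantity lies in $[0,r]$.

For $x\in[b_2,b_3]$, we have $0\leq S(x)-S(b_2)\leq\min\{r,D\}$, because $u\leq1$ and $b_3-b_2\leq r$. Hence $h(x)\in Z$ on the whole falling flank, and $\Delta(h)\delta'\geq0$ everywhere.

At $x=x_*$, the quantity equals $\max\{r,D\}\in[r,\tau)$. So $\Delta(h)>0$ just to the right of $x_*$, where $\delta$ is strictly increasing. By \eqref{MULT}, the multiplier of $h$ is less than 1. Thus $u$ is a fixed point of $\cT$ with $p\geq0$, and Proposition \ref{P-CRIT}(i) applies.

(ii) Now $b_3\leq r$. For $u\in K_\tau$, equation \eqref{H} gives
\begin{equation}
F_u(z)-z=\tau-1+\eps\int_0^1u\delta\Delta(h)\,dx.
\label{GAIN}
\end{equation}
Let $h^-<h^+$ be the solutions with $h^-(b_1)=y_0$ and $h^+(0)=y_0$. In $Z$, solutions have slope $u\leq1$. Hence $h^+([0,b_3])\subset Z$ and $h^-([b_1,b_3])\subset Z$. In particular, the integral in \eqref{GAIN} vanishes for $h^+$.

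For $h^-$, the slope lies in $[1/M,M]$. So for a small fixed $\sigma>0$ and $x\in[b_1-2\sigma,b_1-\sigma]$, we have $h^-(x)\in[y_0-2M\sigma,y_0-\sigma/M]$, where $\Delta>0$. The last term of \eqref{GAIN} is therefore at least some $\gamma_0>0$ that does not depend on $u\in K$.

Let $\tau_0=\max\{1-\gamma_0,1/M\}$ and $\tau\in(\tau_0,1)$. For every $u\in K_\tau$, the function $F_u-\text{id}$ is positive at $h^-(0)$ and negative at $h^+(0)$. So $u\in\cE$, and by Proposition \ref{P-TWO} we can take $h^-<h_u<h^+$. It follows that $h_u([b_1,b_3])\subset Z$, so $p\geq0$. Then $A=\Lambda\leq\|p\|$ is bounded on $K_\tau$, which gives $\sup q<1$ and $\sup B<\infty$. Proposition \ref{P-CRIT}(ii) applies. \hfill $\Box$

\subsection{Weak coupling and brief pulses: proof of Theorem \ref{T-WEAK}}
(i) Let $\varphi$ be $\Delta$ or $\delta$, and pick $x_0$ with $\varphi(x_0)=\varphi(x_0+\frac12)$. The function $(\varphi(x)-\varphi(x_0))\sin2\pi(x-x_0)$ has constant sign and is not identically zero. So $\Delta$ and $\delta$ have non-zero first Fourier coefficients, and the same holds for $H$.

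Let $\tau=1-\eps c$ with $c\in J$. Since $0\leq c\leq\max H<\|\Delta\|\|\delta\|$, we have $\tau\in[1/M,1]$ for small $\eps$. The following estimates are uniform in $c\in J$ and $u\in K_\tau$. We have $u=1+O(\eps)$ and $h(x)=z+x+O(\eps)$ on $[0,1]$. By \eqref{GAIN} and the first equality in \eqref{MULT},
\begin{equation}
F_u(z)-z=\eps(H(z)-c)+O(\eps^2),\qquad\log F_u'(z)=\eps H'(z)+O(\eps^2).
\label{EXPAND}
\end{equation}
As $J$ is a compact subset of $(\min H,\max H)$, this gives $K_\tau\subset\cE$. At a fixed point, $H(z)=c+O(\eps)$, so $|H'(z)|$ is bounded below. Hence $\Lambda/\eps$ is bounded below. Since $A=O(\eps)$, we get $B=O(1)$ and $q=O(\eps)$. Proposition \ref{P-CRIT}(ii) applies.

(ii) Let $u$ be any pace with $\int_0^1u=\tau$ and $\tau\leq u\leq1$ on $[-b,b]$. For a solution $h$ and $x\in[-b,b]$, put $G(x)=\eps\int_{-b}^xu\delta\Delta(h)$. Then
\[
h(x)=h(-b)+\int_{-b}^xu+G(x),\qquad h(1-b)-h(-b)-1=G(b)-(1-\tau).
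\]

Suppose first that $|h(x_0)|_\T\leq b$ for some $x_0\in[-b,b]$. Then $|h(x)|_\T\leq3b+|G(x)-G(x_0)|$ on $[-b,b]$. Since $\overline\Delta$ is non-decreasing,
\[
\eps\geq\eps\int_{-b}^bu\delta\geq\int_{-b}^b\frac{G'(x)\,dx}{\overline\Delta(3b+|G(x)-G(x_0)|)}\geq\int_0^{G(b)}\frac{dy}{\overline\Delta(3b+y)}.
\]
By \eqref{BRIEF}, $G(b)<1-\tau$.

Next, choose by continuity a solution with $h(-b)+h(b)=2m$. It satisfies $|h(x)-m|\leq b+|G(x)-G(b)/2|$ on $[-b,b]$. If we had $G(b)\leq1-\tau$, then
\[
\eps\tau\leq\eps\int_{-b}^bu\delta\leq\int_{-b}^b\frac{G'(x)\,dx}{\underline\Delta(b+|G(x)-G(b)/2|)}\leq2\int_0^{(1-\tau)/2}\frac{dy}{\underline\Delta(b+y)},
\]
contrary to \eqref{BRIEF}. So $G(b)>1-\tau$ for this solution.

These two facts show that $u\in\cE$ and that
\begin{equation}
h_u([-b,b])\cap([-b,b]+\Z)=\emptyset.
\label{SEPAR}
\end{equation}
For any entraining pace, $\cT u=1$ outside $h_u([-b,b])+\Z$. Hence \eqref{SEPAR} implies $\cT u=1$ on $[-b,b]$. Moreover, the return map at $x=-b$ depends only on $\tau$ and $u|_{[-b,b]}$. The same is then true of $h_u|_{[-b,b]}$ and of $\cT u$.

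Start from $u_0\equiv\tau$. Both $u_1=\cT u_0$ and $u_2=\cT u_1$ are entraining and equal to 1 on $[-b,b]$, so $\cT u_2=\cT u_1=u_2$. Finally, \eqref{SEPAR} is an open condition, so $\cT^2u=u_2$ for every $u$ near $u_2$ with integral $\tau$. Lemma \ref{L-GEN} completes the proof. \hfill $\Box$

\section{Forcing of arbitrary period: proof of Theorem \ref{T-ANY}}\label{S-ANY}
\subsection{Reduction to firing times}
Under (D1), (D2) or (D3), the chain reduces exactly to a firing-time recursion, of the kind used for instantaneous pulses (see {\sl e.g.}\ \cite{GE}). Let $r=1-a_1$, let $c$ be the value of $\delta$ on $[0,a_1]$, define $\Psi$ by \eqref{PSI}, and put $\hat\tau=\Psi(1)$. For $s\geq1$ and large $n$, let $t_n^s$ be the time at which $\theta_s=n+a_1$, and let $I_n^s=t_{n+1}^s-t_n^s$.

We call $[t_n^s,t_n^s+r]$ an {\em emission} of site $s$, and $[t_n^s+r,t_{n+1}^s]$ a {\em window}. During an emission, $\theta_s$ has speed 1, so all emissions deliver the same stimulus $\delta(a_1+t-t_n^s)$. During a window, the stimulus delivered is $c$. The speed of $\Psi(\theta_{s+1})$ differs from 1 only when site $s+1$ is in a window and $\delta(\theta_s)\neq c$. If this happens for a positive time, we say that the emission of site $s$ {\em acts} on that window.

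Suppose that $\Psi(\theta_{s+1})=x$ at the start of an emission of site $s$, and write its value at the end as $x+r+\hat\tau-P(x)$. The function $P$ is $\hat\tau$-periodic, and $x\mapsto x-P(x)$ is increasing and bi-Lipschitz. The lags $x_n=\Psi(\theta_{s+1}(t_n^s))-n\hat\tau$ satisfy
\begin{equation}
x_{n+1}=x_n-P(x_n)+I_n^s.
\label{LAG}
\end{equation}
Let $\tau_-=\min P$ and $\tau_+=\max P$. Since $\delta-c$ has constant sign, one of these two numbers is $P(\Psi(a_1))=\hat\tau$.
\begin{Lem}
Each emission acts on at most one window, and each window is acted on by at most one emission. Consequently, $I_n^s\in[\tau_-,\tau_+]$ for $s\geq2$ and large $n$.
\label{L-ONE}
\end{Lem}
{\sl Proof.} Emissions last a time $r$, and consecutive windows are a time $r$ apart. This proves the first claim.

If two emissions acted on one window of site $s+1$, this window would contain a whole window of site $s$ in its interior. Under (D1) or (D2), the latter lasts at least $\Psi(a_1)$, and $\Psi(\theta_{s+1})$ has speed 1 throughout it. This is impossible, since $\Psi(\theta_{s+1})$ increases by exactly $\Psi(a_1)$ over its own window. Under (D3), windows last at most $a_1$, whereas consecutive pulses are more than $r-(1-2a_1)=a_1$ apart.

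Therefore a cycle of site $s+1$ lasts $P(x_n)$ if the $n$th emission acts on its window, and $\hat\tau$ if none does. \hfill $\Box$

\begin{Lem}
The function $P$ is one-humped, and it is bi-Lipschitz on compact subintervals of its flanks.
\label{L-P}
\end{Lem}
{\sl Proof.} In the square model, the stimulus is off during the last $1-a_0$ time units of an emission. Hence
\[
P(x)=\hat\tau+\frac\eps{1+\eps}\,\text{Leb}\big([y,y+1-a_0]\cap([0,a_1]+\Z)\big),\quad y=\Psi^{-1}(x+a_0-a_1).
\]
As $1-a_0\leq r$, this is a trapezoidal (or triangular) function of $y$, and the claim follows.

In the smooth cases, an emission acts on at most one window, so $\hat\tau-P<\Psi(a_1)$, that is, $P>r$. For every $\tau>r$ there is a pace $u$ of integral $\tau$ that equals 1 on $[a_1,1]$. The map $F_u$ is then $C^1$-conjugate to $x\mapsto x-P(x)+\tau$. By Proposition \ref{P-TWO}, $P$ is not constant, and it takes each non-extreme value exactly twice per period, with $P'\neq0$. \hfill $\Box$

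\medskip
We can now define the waves. For $\tau\in(\tau_-,\tau_+)$, let $x(\tau)$ be the point of the rising flank where $P=\tau$. Under emissions that start at the times $n\tau$, the response $\theta$ with $\Psi(\theta(0))=x(\tau)$ has period $\tau$. Write it as $f_\tau(\cdot+\alpha_\tau)$ with $f_\tau(0)=a_1$. The emissions of $f_\tau$ also start at the times $n\tau$, so $(f_\tau,\alpha_\tau)$ is a TW.

\subsection{Locking and averaging}
A sequence $\{I_n\}$ has {\em uniform mean} $\tau_*$ if
\[
\lim_{N\to+\infty}\limsup_{n\to+\infty}\Big|\frac1N\sum_{j=0}^{N-1}I_{n+j}-\tau_*\Big|=0.
\]
\begin{Lem}
Let $s\geq1$. Suppose that $I_n^s\in[\tau_-,\tau_+]$ for large $n$, and that $\{I_n^s\}$ has uniform mean $\tau_*\in(\tau_-,\tau_+)$. Then, for all $\vartheta_{s+1}\in\T$ but one, $x_n$ eventually stays in a compact subinterval of a lift of the rising flank of $P$. After a shift of the index, $I_n^{s+1}=P(x_n)$ for large $n$, and this sequence has uniform mean $\tau_*$.
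\label{L-LOCK}
\end{Lem}
{\sl Proof.} Let $(z_1,z_2)$ be the falling flank and $(z_3,z_4)\subset U=(z_2,z_1+\hat\tau)$ the rising one. For large $n$, the maps $\phi_n(x)=x-P(x)+I_n^s$ satisfy $\phi_n(z_1)\leq z_1$ and $\phi_n(z_2)\geq z_2$. Hence $\phi_n^{-1}([z_1,z_2])\subset[z_1,z_2]$ and $\phi_n(U)\subset U$.

By nesting, some orbit stays in $[z_1,z_2]$. It is unique: since $P$ decreases strictly there, the distance between two such orbits would grow at each step by an amount bounded below. Modulo $\hat\tau$, every other orbit eventually stays in $U$.

Consider such an orbit, and choose $\bar z\in(z_3,z_4)$ with $P(\bar z)<\tau_*$. When $x_n\leq\bar z$, we have $x_{n+1}-x_n\geq I_n^s-P(\bar z)$. As $U$ is bounded, the uniform mean gives an $N$ such that, eventually, no $N$ consecutive terms are at most $\bar z$. Moreover $\phi_n(z_3)\geq z_3$. So $x_n\geq z_3$ implies $x_{n+1}-z_3\geq\kappa_0(x_n-z_3)$, where $\kappa_0\in(0,1)$ is a lower bound for the slope of $x-P(x)$. Hence $x_n-z_3\geq\kappa_0^N(\bar z-z_3)$ for large $n$. The argument at $z_4$ is symmetric.

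On the flank we have $P\neq\hat\tau$, so the $n$th emission acts on exactly one window. The index of this window, minus $n$, is a locally constant function of $x_n$, and hence is constant. With Lemma \ref{L-ONE}, this gives $I_n^{s+1}=P(x_n)$ after a shift. Finally, $I_n^s-I_n^{s+1}=x_{n+1}-x_n$ has bounded partial sums. \hfill $\Box$

\medskip\noindent
{\sl Proof of Theorem \ref{T-ANY}.} (i) We use the classical argument for fibered rotation numbers \cite{H}. The period map of the first two sites is a skew product on $\T^2$ over a circle homeomorphism. Let $X$ be the closure of the forward orbit of $\vartheta_1$. It carries a single invariant probability measure, because either the homeomorphism is uniquely ergodic or the orbit tends to a periodic one \cite{KH}.

The increment of $\theta_2$ over a forcing period is a continuous function on $X\times\T$. Its Birkhoff sums at two points of the same fiber differ by at most 1. By the ergodic theorem, it has the same integral for all invariant measures on $X\times\T$. Its Birkhoff averages therefore converge uniformly. Thus $\{I_n^2\}$ has a uniform mean $\tau_*$, which does not depend on $\vartheta_2$. By Lemma \ref{L-ONE}, $\tau_*\in[\tau_-,\tau_+]$.

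(ii) For typical initial phases, Lemma \ref{L-LOCK} applies inductively to all $s\geq2$. Fix $N\in\N$ and put $E_n^s=\sum_{j=0}^{N-1}I_{n+j}^s$. For large $n$, equation \eqref{LAG} gives $E_n^s-E_n^{s+1}=x_{n+N}-x_n$, while $E_{n+1}^{s+1}-E_n^{s+1}=P(x_{n+N})-P(x_n)$. Hence
\begin{equation}
E_{n+1}^{s+1}=(1-\kappa_n)E_n^{s+1}+\kappa_nE_n^s,
\label{AVERAGE}
\end{equation}
where $\kappa_n$ is a difference quotient of $P$ (we take $\kappa_n=\frac12$ if $x_{n+N}=x_n$). By Lemmas \ref{L-P} and \ref{L-LOCK}, $\kappa_n$ stays in a compact subset of $(0,1)$. It follows that $\limsup_nE_n^s$ is non-increasing in $s$, and $\liminf_nE_n^s$ is non-decreasing.

For $N=1$, this says that the intervals $[\underline I_s,\overline I_s]=[\liminf_nI_n^s,\limsup_nI_n^s]$ are nested. By Lemma \ref{L-LOCK}, they lie in $(\tau_-,\tau_+)$ for $s\geq3$. So there is $\kappa>0$, independent of $s$, such that $\kappa_n\in[\kappa,1-\kappa]$ for $N=1$ and large $n$.

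Iterating this case of \eqref{AVERAGE} $N$ times expresses $I_{n+N}^{s+1}$ as a convex combination of $I_n^{s+1}$ and $I_n^s,\cdots,I_{n+N-1}^s$. Each of the last $N$ terms has weight at least $\kappa^N$. Therefore
\[
\overline I_{s+1}\leq(1-N\kappa^N)\overline I_s+\kappa^N\limsup_nE_n^s\leq(1-N\kappa^N)\overline I_s+\kappa^N\limsup_nE_n^2.
\]
Letting $s\to+\infty$ gives $\lim_s\overline I_s\leq\frac1N\limsup_nE_n^2$, and the right side tends to $\tau_*$ as $N\to+\infty$. In the same way, $\lim_s\underline I_s\geq\tau_*$.

Thus, for large $s$ and then large $n$, $I_n^s$ is close to $\tau_*$ and $x_n$ is close to $x(\tau_*)$ modulo $\hat\tau$. By continuous dependence, $\theta_{s+1}(t_n^s+t')$ is close modulo 1 to $f_{\tau_*}(t'+\alpha_{\tau_*})$, uniformly for $t'$ in any given bounded interval. In particular, site $s+1$ starts an emission near the time $t_n^s-\alpha_{\tau_*}$. Repeating the argument at the next $L$ sites proves (ii).

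(iii) Here $\tau_-=1-\frac{\eps a_1}{1+\eps}$ and $\tau_+=1$. So the cycles of the first site last between $\tau_-$ and $\tau_+$, whatever the forcing. A cycle lasts $\tau_-$ (resp.\ $\tau_+$) only if the stimulus is on (resp.\ off) throughout the interior of its window. The sequence $\{I_n^1\}$ has a uniform mean, given by the rotation number of the period map.

Suppose that this mean is $\tau_\pm$. The deviations $I_n^1-\tau_\pm$ have constant sign, so there are arbitrarily long runs of cycles with arbitrarily small total deviation. Take a limit point of their starting times, modulo the forcing period. It gives a solution all of whose cycles last $\tau_\pm$. Its windows recur with a period incommensurate with that of $g$, so they meet both the intervals where the stimulus is on and those where it is off. This is a contradiction. The mean therefore lies in $(\tau_-,\tau_+)$, and it equals $\tau_*$ by Lemma \ref{L-LOCK} with $s=1$. \hfill $\Box$

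\section{Concluding remarks}\label{S-CONCL}
Globally stable waves in \eqref{CHAIN} require neither explicit solvability nor weak coupling. Under (H1) and (H2), they come from the convexity of the curve $(\Delta,\Delta')$, which leaves each oscillator with a single stable response to any entraining input.

The stability criterion of Theorem \ref{T-STAB} fails for general one-humped functions. Let $\varphi=20\cdot\mathbf 1_{[0,1/20]}+\mathbf 1_{[0,1/4]}$. The function $\varphi*\varphi-2.2$ has alternating signs at $0,\frac1{20},\frac1{10},\frac14$. Take for $\Delta$ and $\delta$ smooth one-humped approximations in $L^2$ of $\varphi(y)$ and $\varphi(-x)$. Then $H-c$ changes sign at least four times for some regular value $c$. Choose $z_0$ with $H(z_0)=c$ and $H'(z_0)<0$. Lemma \ref{L-SCHAUDER} and the expansion \eqref{EXPAND} do not use log-concavity. For small $\eps$, they give a linearly stable TW of wave number $z_0$ for which $F_u-\text{id}$ changes sign at least four times. This wave is not globally stable.

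Some questions remain open. Under (H1) and (H2) alone, at arbitrary $\eps$, we have not shown that the stable waves are robust, nor that their periods fill an interval. Both properties follow near any of these waves for which $q<1$, by Proposition \ref{P-CRIT}. We also do not know whether Theorem \ref{T-ANY} extends to models in which the shape of an emission depends on the input, such as the square model with $a_0<a_1$.

\end{document}
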